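\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\M{\mathcal{M}}
\def\G{\Gamma}
\def\l{\lambda}
\def\O{\Omega}
\def\d{\partial}
\def\e{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{How many boundary conditions can the Ritz-Lagrange method impose on polynomials?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Ritz-Lagrange method the essential boundary conditions are tested against finitely many weight functions. We determine how many weights can be used when the trial functions are algebraic or trigonometric polynomials of degree $n$ on a bounded smooth domain in $\R^d$. The answer is given by a Finsler metric on the boundary, the best constant in the tangential Bernstein inequality. The largest number of weights per condition compatible with inf-sup stability is asymptotic to $n^{d-1}$ times a phase volume of this metric. For Laplace eigenfunction weights, and for piecewise polynomials on uniform partitions of a plane curve, we find the exact ratio at which the inf-sup constant changes from bounded below to superalgebraically small.

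For algebraic polynomials, eigenfunction weights and the uniformly loaded membrane we also settle convergence on Baire generic smooth domains. With $N$ trial functions and a prescribed number $s\to\infty$ of weights, the method converges if and only if $s=O(N^{1-1/d})$. It is spectrally accurate at fixed ratios below the stability threshold, and at best of first order above it.
\end{abstract}

\section{Introduction}\label{s1}

The Ritz method is easiest to set up with trial functions that ignore the shape of the domain, such as monomials or the Fourier modes of an enclosing box. The essential boundary conditions then become constraints, and they have been handled by Lagrange multipliers since \cite{BH}. Jovanovic and Koshkin \cite{JK} gave a general form of this procedure. In two or more dimensions one selects $N$ trial functions and $s$ boundary weight functions, and makes the boundary values of the trial solution orthogonal to the weights. They proved convergence when first $N\to\infty$ and then $s\to\infty$. They also pointed out that this does not give convergence of the double sequence, and recommended taking $N\gg s$.

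But how large can $s$ be for a given $N$? Every computation has to make this choice. With too few weights the boundary conditions are poorly enforced, and with too many the constraints overwhelm the energy. We will see that for polynomials even $s/N\to0$ is not safe.

A good deal is known about sufficient conditions. By the theory of Babu\v{s}ka \cite{Bab} and Brezzi \cite{Bre} the method is quasi-optimal under an inf-sup condition. For finite elements and wavelets this condition holds when the boundary discretization is coarse enough compared to the interior one \cite{Bab,Pit,GG,DK}. The usual argument combines a direct and an inverse estimate. For polynomials of degree $n$ it allows boundary frequencies up to $cn$, with a small unspecified $c$. It does not locate the loss of stability, limit what better weights could do, or say what happens afterwards.

On the side of approximation theory, tangential Bernstein inequalities on smooth domains are known up to constant factors \cite{DP}. Density conditions of Landau's type \cite{Lan} for sampling and interpolation of polynomials were proved in \cite{BO}. Closest to our analysis is the work of Huang \cite{Hua}, who identifies the local frequency content of polynomials at interior points of convex bodies. For symmetric bodies he produces these frequencies by multiplying Chebyshev polynomials of linear functions. We use the same device with general polynomials in place of the linear functions. However, we need the frequency content on the boundary itself, without convexity, and with errors smaller than any power of $n$.

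We begin in Section \ref{s2} with two examples that can be solved by hand. Section \ref{s3} describes which frequencies the trial functions can have on the boundary. Section \ref{s4} contains the exact stability threshold and the count of admissible weights, for problems of any even order on any bounded smooth domain. In Section \ref{s5} we return to the double sequence for the membrane problem, and in Section \ref{s6} we compute some thresholds. The Conclusions summarize the practical consequences, and the proofs are given in the Appendix.

\section{Planar examples}\label{s2}

In both examples we solve $-\Delta u=1$ with $u=0$ on a curve parametrized by an angle $\theta$. The trial functions are the polynomials of total degree at most $n$, so $N=(n+1)(n+2)/2$. The weights are $1,\cos j\theta,\sin j\theta$ with $j\leq k$, so $s=2k+1$. The trial solution $u_n$ minimizes $J(p)=\int_\O\frac12|\nabla p|^2-p\,dx$ among the polynomials orthogonal to the weights with respect to $d\theta$.

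\textbf{Problem 1.} Let $\O$ be the unit disk. The boundary values of the trial functions are the trigonometric polynomials of degree $n$, and their harmonic extensions are again trial functions. So the first $2n+1$ Fourier coefficients can be prescribed at the same cost in energy as in the continuous problem. Every further weight is orthogonal to all trial functions, and its multiplier is undetermined. Out of about $n^2/2$ degrees of freedom only $2n+1$ reach the boundary.

\textbf{Problem 2.} Deform the circle into the lima\c{c}on $\gamma(\theta)=(1+b\cos\theta)(\cos\theta,\sin\theta)$ with $0<b<1$, and take $k=2n$. Since $u_n\circ\gamma$ is a trigonometric polynomial of degree $2n$, the constraints make it vanish identically, for complex $\theta$ as well. But $\gamma(\theta)=(0,0)$ when $\cos\theta=-1/b$. Hence $u_n(0,0)=0$ for all $n$, while $u(0,0)>0$. \emph{The approximate membrane is pinned at an interior point, although $s/N\to0$ and the domain can be as close to the disk as we wish.}

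Both calculations use that the boundary is algebraic. On a non-algebraic curve no non-zero polynomial vanishes identically, so as many as $N$ independent conditions can be imposed. Ranks then give no warning, and we have to look at norms.

\section{Frequencies on the boundary}\label{s3}

Let $\O\subset\R^d$, $d\geq2$, be a bounded domain with $C^\infty$ boundary $\Sigma$, closure $K$ and inward unit normal $\nu$. The trial space $\U_n$ is one of the following:
\begin{itemize}
\item[(P)] polynomials of total degree at most $n$;
\item[(Q)] polynomials of degree at most $n$ in each variable;
\item[(T)] trigonometric polynomials of degree at most $n$ in each variable, with $K\subset(-\pi,\pi)^d$.
\end{itemize}
Non-integer degrees are rounded down. We fix any smooth Riemannian metric on $\Sigma$, not necessarily the induced one, and denote its $L^2$ pairing by $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|_K,\|\cdot\|_\Sigma$ for the uniform norms, $\|\cdot\|_{(\sigma)}$ for the norm of $H^\sigma(\Sigma)$, and $\G_jp=\d_\nu^jp|_\Sigma$. A quantity is {\sf negligible} if it is $O(n^{-l})$ for every $l$.

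Our results are stated in terms of the best constant in the Bernstein inequality,
\begin{equation}\label{F}
F(x,v):=\sup\Big\{\frac{|\d_vp(x)|}{n}\ \Big|\ n\geq1,\ p\in\U_n,\ \|p\|_K\leq1\Big\},\qquad x\in K,\ v\in\R^d.
\end{equation}
For (P) this is the Markov pseudometric of \cite{BLW}. At the boundary it is infinite in the normal direction, but the tangential directions behave well.

\begin{lemma}\label{Cont}
For $x\in\Sigma$ the function $F(x,\cdot)$ is a norm on $T_x\Sigma$. Extend $\nu$ as the gradient of the signed distance to $\Sigma$. If $x_j\in K$, $v_j\perp\nu(x_j)$ and $(x_j,v_j)\to(x_0,v_0)\in T\Sigma$, then $F(x_j,v_j)\to F(x_0,v_0)$.
\end{lemma}

So $F$ is a continuous Finsler metric on $\Sigma$. Its dual balls
$$
B_x:=\{\xi\in T_x^*\Sigma\ |\ \xi(v)\leq F(x,v)\text{ for all }v\in T_x\Sigma\}
$$
form a compact set $B\subset T^*\Sigma$, which we call the {\sf band}. The next two lemmas show that \emph{near $x$ the boundary values of the trial functions carry the frequencies inside $nB_x$ and no others}.

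\begin{lemma}\label{Outside}
Let $y$ be coordinates on $\Sigma$ near $x_0$, and let $\vartheta>1$. There is a neighborhood $O$ of $x_0$ such that for any $\chi\in C_c^\infty(O)$ and any $j,l$
$$
\Big|\int e^{-i\eta\cdot y}\chi\,\G_jp\,dy\Big|\leq C|\eta|^{-l}\|p\|_{L^2(\O)}\quad\text{for all }n\geq1,\ p\in\U_n,\ \eta\notin\vartheta nB_{x_0}.
$$
\end{lemma}

To select frequencies depending on the position we use {\sf cutoffs}. These are compactly microlocalized semiclassical pseudodifferential operators on $\Sigma$ with the parameter $1/n$. In charts they have the form $a(y,D_y/n)$ with compactly supported symbols, up to negligible smoothing terms. The {\sf support} of a cutoff is its semiclassical wavefront set in $T^*\Sigma$. Fix $m\geq1$ and put $\sigma_j=m-j-\frac12$.

\begin{lemma}\label{Inside}
Let $A$ be a cutoff supported in the interior of $B$, and let $0\leq j<m$. For every $g$ with $\|g\|_{(\sigma_j)}\leq1$ there is $p\in\U_n$ with $\|p\|_{H^m(\O)}\leq C$, such that $\G_jp-Ag$ and $\G_0p,\dots,\G_{j-1}p$ are negligible in every $C^l(\Sigma)$. The bounds are uniform in $g$.
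\end{lemma}

\section{Stability}\label{s4}

Consider a problem of order $2m$ whose essential conditions prescribe $\G_ju$ for $j$ in a non-empty set $I\subset\{0,\dots,m-1\}$. For a membrane $m=1$ and $I=\{0\}$. For a plate $m=2$, with $I=\{0\}$ if it is simply supported and $I=\{0,1\}$ if it is clamped. The boundary operator $\G=(\G_j)_{j\in I}$ maps $H^m(\O)$ onto $\V=\prod_{j\in I}H^{\sigma_j}(\Sigma)$. The inf-sup constant of a space of weights $\M\subset\V^*$ is
$$
\beta_n(\M):=\inf_{0\neq\l\in\M}\ \sup_{0\neq p\in\U_n}\frac{|\langle\l,\G p\rangle|}{\|\l\|_{\V^*}\|p\|_{H^m(\O)}}\,.
$$
If the same scalar space $M$ is used for every condition we write $\M=M^I$.

Let $\Lambda=\sqrt{-\Delta_\Sigma}$, and let $M_k$ be spanned by the eigenfunctions of $\Lambda$ with eigenvalues at most $k$. On a curve with the metric $d\theta^2$ these are the weights of Section \ref{s2}. Their frequencies fill a ball of radius $k$ at every point. The largest ball that fits into all $B_x$ has the radius
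\begin{equation}\label{kappa}
\kappa_*:=\min\{F(x,v)\ |\ (x,v)\in T\Sigma,\ |v|=1\},
\end{equation}
where $|v|$ is measured in the chosen metric.

\begin{theorem}\label{Threshold}
For any bounded smooth domain and any of the families {\rm(P), (Q), (T)}:
\begin{enumerate}
\item[\rm(i)] if $\limsup k_n/n<\kappa_*$ then $\liminf\beta_n(M_{k_n}^I)>0$;
\item[\rm(ii)] if $\liminf k_n/n>\kappa_*$ then $\beta_n(M_{k_n}^I)$ is negligible.
\end{enumerate}
Let $\Sigma$ be a plane curve with a parameter $\theta\in\R/2\pi\mathbb{Z}$ and the metric $d\theta^2$, and fix $r\geq1$. Then both claims also hold for the discontinuous piecewise polynomials of degree less than $r$ on $S_n$ equal parameter intervals, with $k_n:=rS_n/2$.
\end{theorem}

Uniform weights are limited by the worst point of the boundary and the worst direction there. One can do better by adapting the weights to the band. Set
\begin{equation}\label{Theta}
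\Theta:=\frac1{(2\pi)^{d-1}}\int_Bdx\,d\xi\,,
\end{equation}
where $dx\,d\xi$ is the canonical volume on $T^*\Sigma$. This number depends only on the domain and the trial family. In the plane $\pi\Theta$ is the length of $\Sigma$ in the metric $F$.

\begin{theorem}\label{Count}
For any bounded smooth domain and any of the families {\rm(P), (Q), (T)}:
\begin{enumerate}
\item[\rm(i)] if $t<\Theta$ there are spaces $\M_n\subset\V^*$ with $\dim\M_n\geq|I|\,t\,n^{d-1}$ for large $n$ and $\liminf\beta_n(\M_n)>0$, which approximate every smooth multiplier with negligible error;
\item[\rm(ii)] if $t>\Theta$ then $\beta_n(\M_n)$ is negligible for all spaces $\M_n\subset\V^*$ with $\dim\M_n\geq|I|\,t\,n^{d-1}$.
\end{enumerate}
\end{theorem}

\noindent Thus \emph{$\Theta n^{d-1}$ is the number of weights per condition that the trial functions can support, however the weights are chosen}.

To see what this means for the method, let $\mathfrak{a}$ be a bounded bilinear form on $H^m(\O)$, let $f$ be a bounded linear functional, and let $g\in\V$. We seek $u_n\in\U_n$ and $\mu_n\in\M_n$ with
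\begin{equation}\label{System}
\mathfrak{a}(u_n,v)+\langle\mu_n,\G v\rangle=f(v),\qquad\langle\l,\G u_n-g\rangle=0\qquad\text{for all }v\in\U_n,\ \l\in\M_n.
\end{equation}
The exact pair $(u,\mu)$ solves the same system in $H^m(\O)\times\V^*$. The form need not be symmetric, so this includes a Galerkin version of the kind proposed in \cite{JK}.

\begin{corollary}\label{Method}
Suppose that $\mathfrak{a}(v,v)\geq c\|v\|_{H^m}^2-C\|v\|_{L^2}^2$ on $H^m(\O)$ with $c>0$, and that the exact problem with zero data has only the zero solution. Take the weights of Theorem \ref{Threshold}{\rm(i)} with $k_n\to\infty$, or those of Theorem \ref{Count}{\rm(i)}. Then Eq.\eqref{System} is uniquely solvable for large $n$, and
$$
\|u-u_n\|_{H^m}+\|\mu-\mu_n\|_{\V^*}\leq C\big(\dist_{H^m}(u,\U_n)+\dist_{\V^*}(\mu,\M_n)\big).
$$
If instead $\M_n=M_{k_n}^I$ with $\liminf k_n/n>\kappa_*$, then for some smooth $g$ there is a subsequence along which either Eq.\eqref{System} is inconsistent or $\|u_n\|_{L^2}$ grows faster than any power of $n$.
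\end{corollary}

\section{Convergence of the double sequence}\label{s5}

With homogeneous boundary conditions a small inf-sup constant does not have to spoil the trial solutions. In Problem 1 the exact solution is a quadratic polynomial, and superfluous weights do it no harm. In Problem 2 they do harm. So it is natural to ask what happens on a typical domain.

Fix a closed connected Riemannian manifold $\Sigma$ of dimension $d-1$, for example a circle or a sphere. Its smooth embeddings $\gamma:\Sigma\to\R^d$ form a Baire space in the $C^\infty$ topology. A property is {\sf generic} if it holds on a countable intersection of open dense sets. Each $\gamma(\Sigma)$ bounds a domain $\O_\gamma$. We transport the metric and the weights to its boundary by $\gamma$, and denote the resulting threshold by $\kappa_*(\gamma)$.

As in Section \ref{s2}, let $u$ solve $-\Delta u=1$ in $\O_\gamma$ with zero boundary values, and let $u_n$ minimize $J$ on
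$$
Z_n(\gamma):=\{p\in\U_n\ |\ p\circ\gamma\perp M_{k_n}\}.
$$
The constants are among the weights, so by the Poincar\'e inequality $u_n$ exists, is unique, and is bounded in $H^1$. Put $e_n=\|u-u_n\|_{H^1(\O_\gamma)}$.

\begin{theorem}\label{Double}
Let the trial family be {\rm(P)} or {\rm(Q)}.
\begin{enumerate}
\item[\rm(i)] For every $\gamma$, if $k_n/n\to\kappa$ with $0<\kappa<\kappa_*(\gamma)$, then $e_n$ is negligible.
\item[\rm(ii)] For generic $\gamma$, every sequence with $\liminf k_n/n>\kappa_*(\gamma)$ has $\limsup ne_n>0$.
\item[\rm(iii)] For generic $\gamma$, every sequence with $k_n\to\infty$ and $k_n=O(n)$ has $e_n\to0$.
\item[\rm(iv)] For every sequence with $k_n/n$ unbounded, generic $\gamma$ have $\liminf\|u_n\|_{H^1}=0$.
\end{enumerate}
\end{theorem}

We have $N\asymp n^d$ and $s\asymp k_n^{d-1}$. So \emph{a rule $k_n\to\infty$ fixed in advance converges on generic domains if and only if $s=O(N^{1-1/d})$}. Under any more generous rule a subsequence of the trial solutions tends to zero, as if there were no load. The mechanism is that of Problem 2, with the pinned point replaced by many small pinned spheres.

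\section{Examples of thresholds}\label{s6}

\textbf{Problem 3.} Let $K$ be smooth, convex and symmetric about the origin, and use the family (P). Then for $(x,v)\in T\Sigma$
\begin{equation}\label{Sym}
F(x,v)=\sup\Big\{\frac{|\eta\cdot v|}{\sqrt{1-(\eta\cdot x)^2}}\ \Big|\ |\eta\cdot z|<1\text{ for all }z\in K\Big\}.
\end{equation}
This expression is familiar at interior points \cite{Sar,Bar}, and the usual argument works on the boundary. Call the right hand side $b$. The Chebyshev polynomials $T_n(\eta\cdot z)$ give $F\geq b$, because $\sup_n|\sin(n\arccos\eta\cdot x)|=1$ for a dense set of $\eta$. The ellipse $x\cos\theta+b^{-1}v\sin\theta$ lies in $K$, and Bernstein's inequality on it gives $F\leq b$. So for these domains $\kappa_*$ and $\Theta$ can be read off the geometry. For the unit disk $\kappa_*=1$ and $\Theta=2$, in agreement with Problem 1.

\textbf{Problem 4.} The membrane computation in \cite{JK} uses the unit disk, the family (Q), and discontinuous piecewise linear weights on $S$ equal arcs. The boundary values have trigonometric degree at most $2n$, so $F(\theta,\d_\theta)\leq2$. The polynomials $T_n(2x_1x_2)$ and Lemma \ref{Cont} give equality. Hence $\kappa_*=2$, and the method is stable for $S\leq(2-\e)n$ and unstable for $S\geq(2+\e)n$. Since $\Theta=4$, these simple weights are asymptotically optimal in number. The runs reported in \cite{JK} have $S=n$, which is half of the threshold.

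\section{Conclusions}\label{s7}

For polynomial trial functions on smooth domains the recommendation $N\gg s$ can be replaced by the following statements.
\begin{itemize}
\item The stable number of weights per condition is $\Theta n^{d-1}$, with the same $\Theta$ for membranes and plates. The rank of the constraint matrix can be much larger.
\item Eigenfunction weights are stable up to the frequency $\kappa_*n$. On a plane curve they lose stability at $s\sim2\kappa_*n$, and so do uniform discontinuous piecewise polynomials.
\item For the uniformly loaded membrane with algebraic polynomials and eigenfunction weights, exceeding the threshold by a constant factor generically costs the spectral accuracy. Exceeding it by an unbounded factor generically costs the convergence.
\end{itemize}
We have not treated the critical case $k_n/n\to\kappa_*$. Domains with corners are also not covered, because Lemma \ref{Cont} uses the smoothness of the boundary.

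\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We allow complex coefficients when convenient, which changes neither $F$ nor $\beta_n$. Let $\rho$ be a smooth function on $\R^d$, positive in $\O$, negative outside $K$, and equal to the signed distance near $\Sigma$. The trial spaces have the following standard properties.
\begin{itemize}
\item[(U1)] $\U_r\,\U_n\subset\U_{r+n}$, and $\U_n$ is closed under differentiation.
\item[(U2)] (Bernstein-Walsh) On any bounded subset of $\mathbb{C}^d$ we have $|p|\leq e^{Cn}\|p\|_K$ for $p\in\U_n$.
\item[(U3)] (Markov, Nikolskii) $\|\nabla p\|_K\leq Cn^2\|p\|_K$ and $\|p\|_K\leq Cn^d\|p\|_{L^2(\O)}$ for $p\in\U_n$.
\item[(U4)] (Jackson) The $C^l(K)$ distance from a smooth function to $\U_n$ is negligible, uniformly on bounded subsets of $C^\infty(K)$.
\end{itemize}
From (U3) and the inequality $\|f\|_{C^l}^2\leq C\|f\|_K\|f\|_{C^{2l}}$ we also get:
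\begin{itemize}
\item[(U5)] If each $C^l(K)$ norm of $G_n$ is bounded by a power of $n$, $p_n\in\U_n$, and $\|G_n-p_n\|_K$ is negligible, then $G_n-p_n$ is negligible in every $C^l(K)$.
\end{itemize}
We use the following facts about cutoffs, see \cite[Ch.~4, 8, 14]{Zw} and \cite[App.~E]{DZ}. ``Equal to $1$'' is meant microlocally.
\begin{itemize}
\item[(S1)] A cutoff maps $H^\sigma$ to $H^{\sigma'}$, $\sigma'\geq\sigma$, with norm $O(n^{\sigma'-\sigma})$. Its kernel is bounded by $C_ln^{d-1}(1+n\dist(x,x'))^{-l}$ for each $l$. It splits into a finite sum of cutoffs subordinate to any open cover of its support.
\item[(S2)] There are cutoffs equal to $1$ near a given compact set and supported in a given neighborhood of it. If $A'=1$ near $\supp A$ then $(1-A')A$ is negligible between any Sobolev spaces. If $A'=1$ near $\supp\chi\times\{\xi\}$ in a chart then $(1-A')(\chi e^{in\xi\cdot y})$ is negligible in every $C^l$.
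\item[(S3)] If $\phi\in C_c^\infty(\R)$ is even and constant near $0$, then $\phi(\Lambda/n)$ is a cutoff supported in $\{|\xi|\in\supp\phi\}$, and equal to $1$ in the interior of $\{\phi(|\xi|)=1\}$.
\item[(S4)] If $A$ has the principal symbol $a$, then $\|A\|_{L^2\to L^2}\leq\sup|a|+o(1)$ and $\tr A^j=(n/2\pi)^{d-1}\big(\int a^j\,dx\,d\xi+o(1)\big)$ for $j\geq1$.
\end{itemize}

\begin{proof}[Proof of {\bf Lemma \ref{Cont}}]
Testing with $\U_1$ gives $F(x,v)\geq c|v|$. A tangent vector at $x_0\in\Sigma$ is tangent to a small circle $c(\theta)\subset K$ with $c(0)=x_0$. If $p\in\U_n$ and $\|p\|_K\leq1$, then (U2) and the three lines theorem give $|p(c(\theta))|\leq e^{Cn|\operatorname{Im}\theta|}$ for $|\operatorname{Im}\theta|\leq1$. Cauchy's estimate on $|\theta|=1/n$ gives $|(p\circ c)'(0)|\leq Cn$. So $F(x_0,\cdot)$ is a norm on $T_{x_0}\Sigma$. Being a supremum of continuous functions, $F$ is lower semicontinuous.

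For the upper limit we construct maps of $K$ into itself that send $x_0$ to $x_j$. Choose rotations $R_j\to\mathrm{Id}$ with $R_j\nu(x_0)=\nu(x_j)$. For (P) and (Q) let $\ell(x)=x-x_0$ and $q(x)=|x-x_0|^2$. For (T) let $\ell_a(x)=\sin(x_a-x_{0,a})$ and $q=C\sum_a(1-\cos(x_a-x_{0,a}))$, with $C$ so large that $q\geq|x-x_0|^2$ on $K$. Put
$$
L_j(x)=x+(x_j-x_0)+(R_j-\mathrm{Id})\ell(x).
$$
The function $\rho\circ L_j-\rho$ tends to $0$ in $C^2$ on a ball containing $K$. At $x_0$ it is non-negative and has zero gradient. Hence $\rho\circ L_j\geq\rho-\e_jq$ on $K$ with $0<\e_j\to0$.

By (U4) there is a vector field $Z$ whose components are trial functions, with $Z\cdot\nu\geq2$ on $\Sigma$. Let $\Phi_j=L_j+\e_jqZ$. For large $j$ we have $\rho\circ\Phi_j\geq\rho\circ L_j+\e_jq\geq\rho$ in a fixed neighborhood of $\Sigma$ in $K$. Since $\Phi_j$ tends to the identity, it follows that $\Phi_j(K)\subset K$. Also $\Phi_j(x_0)=x_j$ and $D\Phi_j(x_0)=R_j$. The components of $W_j(x)=\Phi_j(x)-x$ tend to $0$ in a fixed space $\U_r$.

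Let $\delta_j\to0$ be positive bounds for $|W_j|$ on a bounded complex neighborhood of $K$. For $p\in\U_n$ with $\|p\|_K\leq1$ expand $p(z+\zeta W_j(z))$ in powers of $\zeta$. The coefficient of $\zeta^l$ belongs to $\U_{n+rl}$ by (U1). By (U2) and Cauchy's estimate on $|\zeta|=1/\delta_j$ it is at most $e^{Cn}\delta_j^l$ on that neighborhood. Fix $\e>0$, put $\zeta=1$ and discard the terms with $l>\e n$. For large $j$ the error is at most $2(e^C\delta_j^\e)^n\leq2e^C\delta_j^\e$. So $p\circ\Phi_j$ is within $o(1)$ of $\U_{(1+r\e)n}$ in $C^1(K)$ as $j\to\infty$, uniformly in $n$ and $p$. Since $\|p\circ\Phi_j\|_K\leq1$, differentiating at $x_0$ along the tangent vector $R_j^{-1}v_j$ gives
$$
F(x_j,v_j)\leq(1+r\e)(1+o(1))F(x_0,R_j^{-1}v_j)+o(1).
$$
Let $j\to\infty$ and then $\e\to0$.
\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{Outside}}]
Write $X(\chi,q)=\int e^{-i\eta\cdot y}\chi q\,dy$. The function $\G_jp$ is a combination of derivatives of $p$ with smooth coefficients. So by (U1) and (U3) it is enough to show that $|X(\chi,p)|\leq C_l|\eta|^{-l}\|p\|_K$ for all $l$. For $|\eta|\geq n^3$ this follows from (U3) by integration by parts. It remains to show that $X(\chi,p)/\|p\|_K$ is negligible uniformly in $\eta$.

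Fix $1<\vartheta'<\vartheta$. By compactness there are finitely many $v$ with $F(x_0,v)<1$ such that each $\eta\notin\vartheta nB_{x_0}$ has $\tau:=\eta\cdot v\geq\vartheta'n$ for one of them. So we may fix $v$. Extend $y$ so that $(y,\rho)$ are coordinates near $x_0$ in $K$. Let $Y=\chi_1\,v\cdot\d_y$, where $0\leq\chi_1\leq1$ equals $1$ on a neighborhood $O$ of $x_0$. If the support of $\chi_1$ is small, Lemma \ref{Cont} gives $F(x,Y(x))\leq1$ on $K$. Hence $\|Yq\|_K\leq r\|q\|_K$ for all $r$ and $q\in\U_r$. Let $Y_n$ be a vector field with coefficients in $\U_{\sqrt n}$ that differs negligibly from $Y$.

We prove by induction on $l$ that for every $\alpha<\vartheta'$ and every $\chi\in C_c^\infty(O)$
\begin{equation}\label{Ind}
|X(\chi,q)|\leq Cn^{-l}\|q\|_K\quad\text{for }q\in\U_{\alpha n},\ \tau\geq\vartheta'n.
\end{equation}
This is trivial for $l=0$. Let $\|q\|_K=1$ and $\alpha<\alpha'<\vartheta'$, and put $q_a=(Y_n/i\tau)^aq$ for $0\leq a\leq n^{1/4}$. For large $n$ all $q_a$ lie in $\U_{\alpha'n}$. By (U3), $\|Y_nq_a\|_K\leq(\alpha'n+1)\|q_a\|_K$, so $\|q_a\|_K\leq b^a$ with a fixed $b<1$. Integration by parts gives
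$$
X(\chi,q_a)=X(\chi,q_{a+1})+(i\tau)^{-1}X(Y\chi,q_a)+\text{negligible}.
$$
Sum over $a$. The last $q_a$ is negligible. By Eq.\eqref{Ind} for $\alpha'$ and $Y\chi$, the middle terms add up to at most $Cn^{-l-1}\sum b^a$. This completes the induction, and $\alpha=1$ gives the lemma.
\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{Inside}}]
The first two steps are carried out for both $E=K$ and $E=\Sigma$, since the second case is needed for Theorem \ref{Double}.

\emph{Step 1.} Call a smooth real function $\varphi$ on $E$ a {\sf phase on $E$} if for each $\e>0$ and all $|\tau|\leq n$ there are $q\in\U_{|\tau|+\e n}$ with
$$
\|q-e^{i\tau\varphi}\|_E\ \text{ negligible},\qquad\|q\|_K\leq Ce^{2|\tau|},
$$
uniformly in $\tau$. Multiplying the approximants shows that the phases form a convex symmetric set. Hence so do their tangential differentials at a point $x\in\Sigma$. Denote this set by $D_x\subset T_x^*\Sigma$.

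If $p\in\U_r$ is real, $r\geq1$, $\|p\|_E<1$ and $\|p\|_K\leq e^r$, then $\varphi=r^{-1}\arccos p$ is a phase on $E$. Indeed, by conjugation we may assume $\tau\geq0$. Write $\tau=ar+t$ with an integer $a$ and $0\leq t<r$. For $a=0$ use (U4), and for $a\geq1$ use
$$
e^{i\tau\varphi}=e^{it\varphi}\,T_a(p)+ie^{it\varphi}\sqrt{1-p^2}\ T_a'(p)/a.
$$
The factors $T_a(p)$ and $T_a'(p)/a$ lie in $\U_{ar}$. They are bounded by $n$ on $E$, and by $(2e^r)^a\leq e^{2\tau}$ on $K$. Their coefficients extend to a bounded family in $C^\infty(K)$, and we approximate these from $\U_{\e n}$ by (U4). Since $d\varphi=-dp/(r\sqrt{1-p^2})$, convexity and symmetry give
\begin{equation}\label{Dx}
r^{-1}dp(x)|_{T_x\Sigma}\in D_x.
\end{equation}
For $E=K$ the support function of $D_x$ is therefore at least $F(x,\cdot)$. So the convex set $D_x$ contains the interior of $B_x$.

\emph{Step 2.} Suppose that $\xi_0$ is interior to $D_{x_0}$ for all $(x_0,\xi_0)\in\supp A$. At such a point choose phases $y_1,\dots,y_{d-1}$ whose differentials form a basis of $T_{x_0}^*\Sigma$, with $\xi_0=c\,dy_1$ and $0\leq c<1$. They serve as local coordinates, in which $\xi_0$ has the $\ell^1$ norm $|\xi_0|_1<1$. By (S1), $A$ is a finite sum of cutoffs $A'$, each supported in a small neighborhood of such a point. Choose $\chi(y)$ supported in the chart and $b(\xi)$ supported in $\{|\xi|_1\leq\alpha\}$, $\alpha<1$, so that $\chi=b=1$ near $\supp A'$. Put $w=b(D_y/n)(\chi A'g)$. By (S2), up to an error negligible in every $C^l$,
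\begin{equation}\label{Rep}
A'g=\chi w=(2\pi)^{1-d}\,\chi\int_{|\eta|_1\leq\alpha n}e^{i\eta\cdot y}\,\widehat w(\eta)\,d\eta.
\end{equation}
Here $\|w\|_{H^\sigma}\leq C\|g\|_{(\sigma)}$ and $\|\widehat w\|_{L^1}\leq Cn^d\|g\|_{(0)}$.

\emph{Step 3.} Let $E=K$. It suffices to treat one $A'$. Extend $\chi$ to $K$ with support in a patch where $(y,\rho)$ are coordinates. With $\langle\eta\rangle=(1+|\eta|^2)^{1/2}$ put
$$
G=(2\pi)^{1-d}\,\chi\,\frac{\rho^j}{j!}\int e^{i\eta\cdot y}e^{-\langle\eta\rangle\rho}\,\widehat w(\eta)\,d\eta.
$$
Then $\G_0G=\dots=\G_{j-1}G=0$ and $\G_jG=\chi w$. Plancherel's theorem in $y$ and integration in $\rho$ give $\|G\|_{H^m}\leq C\|w\|_{H^{\sigma_j}}\leq C$. By (U5) it remains to approximate $G$ uniformly from $\U_n$ with negligible error. By the bound on $\|\widehat w\|_{L^1}$ it is enough to do so for $\chi\rho^je^{i\eta\cdot y}e^{-\langle\eta\rangle\rho}$, uniformly in $\eta$.

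We approximate these bounded factors separately. The factor $\chi\rho^j$ needs the degree $\e n$, and each $e^{i\eta_ay_a}$ needs $|\eta_a|+\e n$. For the last factor choose $\rho_n\in\U_{n^{1/4}}$ negligibly close to $\rho$, with $0\leq\rho_n\leq L$ on $K$ for a fixed $L$. For $0\leq\tau\leq2n$ the function $e^{-\tau t}$ is uniformly bounded on the Bernstein ellipse of $[0,L]$ with the parameter $1+n^{-1/2}$. So its Chebyshev series truncated at the degree $n^{2/3}$ has negligible error. Substituting $t=\rho_n$ approximates $e^{-\tau\rho}$ from $\U_{n^{11/12}}$. The total degree is at most $(\alpha+d\e)n+n^{11/12}$, which is less than $n$ for small $\e$ and large $n$.
\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Threshold}}]
We start with a criterion. Suppose that scalar spaces $M^{(n)}$ and a cutoff $A$ supported in the interior of $B$ satisfy, for large $n$,
\begin{equation}\label{Crit}
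\|\l\|_{(-\sigma_j)}\leq C\|A^*\l\|_{(-\sigma_j)}\qquad\text{for }\l\in M^{(n)},\ j\in I.
\end{equation}
Take $\l=(\l_j)\in(M^{(n)})^I$ of norm $1$, and let $\beta$ be the supremum in the definition of $\beta_n$. For $j\in I$ choose a unit $g\in H^{\sigma_j}$ with $\langle\l_j,Ag\rangle=\|A^*\l_j\|_{(-\sigma_j)}$, and test with the $p$ of Lemma \ref{Inside}. The trace theorem gives
$$
\|\l_j\|_{(-\sigma_j)}\leq C\beta+C\sum_{l\in I,\ l>j}\|\l_l\|_{(-\sigma_l)}+o(1).
$$
By descending induction on $j$ we get $1\leq C\beta+o(1)$. So Eq.\eqref{Crit} implies stability.

(i) Take $A=\phi(\Lambda/n)$, where $\phi$ is supported in $(-\kappa_*,\kappa_*)$ and equals $1$ on $[0,k_n/n]$ for large $n$. Then $A^*\l=\l$ on $M_{k_n}$.

(ii) Choose $(x_0,\xi_0)\notin B$ and $\kappa$ with $|\xi_0|<\kappa<\liminf k_n/n$. Let $\phi$ be supported in $(-\kappa,\kappa)$ and equal to $1$ near $[0,|\xi_0|]$. If $\chi\neq0$ is real and supported close to $x_0$, then $\phi(\Lambda/n)$ changes $\chi\cos(n\xi_0\cdot y)$ negligibly, by (S2) and (S3). Normalize the result in $L^2$. By Lemma \ref{Outside}, for any fixed $j$ we obtain real $\l_n\in M_{\kappa n}$ and negligible $\e_n>0$ with
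\begin{equation}\label{Bad}
\|\l_n\|_{(0)}=1,\quad\|\l_n\|_{C^l}\leq C_ln^l,\quad|\langle\l_n,\G_jp\rangle|\leq\e_n^3\|p\|_{L^2(\O)}\ \text{ for }p\in\U_n.
\end{equation}
Since $\|\l_n\|_{(-\sigma_j)}\geq1/\|\l_n\|_{(\sigma_j)}\geq cn^{-m}$, the claim follows.

\emph{Piecewise polynomials.} Drop the index $n$ and put $H=2\pi/S$. Every weight has the form
$$
\l((a+t)H)=\sum_{l\bmod S}e^{ilaH}P_l(t),\qquad a\in\mathbb{Z},\ 0\leq t<1,
$$
with arbitrary polynomials $P_l$ of degree less than $r$. Its Fourier coefficients are $\widehat\l(l)=\widetilde P_l(lH)$, where $\widetilde P(\zeta)=\int_0^1P(t)e^{-i\zeta t}dt$. For $\zeta\neq0$,
$$
\widetilde P(\zeta)=\sum_{j<r}\big(P^{(j)}(0)-e^{-i\zeta}P^{(j)}(1)\big)(i\zeta)^{-j-1}.
$$
We claim that $P=0$ if $\widetilde P$ vanishes at $r$ consecutive points of a progression $\zeta+2\pi\mathbb{Z}$ in $[-r\pi,r\pi]$. The coefficients in the sum are constant along the progression. If $e^{i\zeta}\neq1$ they must all vanish, which gives $P=0$. If $e^{i\zeta}=1$ the last one vanishes automatically, and one of the points is $0$. The other $r-1$ points make $P$ constant, and then $\widetilde P(0)=0$ gives $P=0$.

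By compactness these $r$ values control $\|P\|_{L^2(0,1)}$ uniformly. By Parseval's identity they control the $\ell^2$ norm of $\widetilde P$ on the whole progression. As $|lH|\leq r\pi$ means $|l|\leq k$, we get
$$
\sum_{|l|>k}|\widehat\l(l)|^2\leq C\sum_{|l|\leq k}|\widehat\l(l)|^2.
$$
The inequality persists with the decreasing factors $\langle l\rangle^{-2\sigma_j}$ inserted. This gives Eq.\eqref{Crit} with the same $A$ as in (i).

For (ii) take $\theta_0$ with $F(\theta_0,\d_\theta)=\kappa_*$. By the claim, for $\zeta\in[(r-1)\pi,r\pi]$ there is a polynomial $P^\zeta$, smooth in $\zeta$, whose transform equals $1$ at $\zeta$ and $0$ at $\zeta-2\pi,\dots,\zeta-2\pi(r-1)$. Let $\psi\in C_c^\infty(0,1)$ equal $1$ near $\frac12$. Put
$$
P_l=\psi\big((k-l)/\sqrt k\big)\,e^{-il\theta_0}P^{lH}\qquad\text{for }k-\sqrt k\leq l\leq k,
$$
and $P_l=0$ for the other residues. Then $\widehat\l(l)=0$ for $|l|<k-\sqrt k$, while $|\widehat\l(l)|=1$ for some $|l|\leq k$. In particular $\|\l\|_{(-\sigma_j)}\geq ck^{-m}$. Also $|\l|\leq C\sqrt k$, and summation by parts shows that outside any fixed neighborhood of $\theta_0$ it decays faster than any power of $k$. Take $\chi=1$ near $\theta_0$ with small support, and apply Lemma \ref{Outside} to the Fourier coefficients of $\chi\G_jp$. It follows that $\langle\l,\G_jp\rangle/\|p\|_{H^m}$ decays faster than any power of $k$. Since $k\geq cn$, the inf-sup constant is negligible.
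\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Count}}]
Fix a small $\delta>0$. For (i) take a cutoff $A$ equal to $1$ near $(1-\delta)B$ and supported in the interior of $B$. For (ii) take $A$ equal to $1$ near $B$ and supported in $(1+\delta)B$. In both cases let the principal symbol lie between $0$ and $1$. The band is symmetric in $\xi$, so after averaging with the adjoint and the complex conjugate we may assume that $A$ is self-adjoint and real.

Let $\Pi$ be the spectral projection of $A$ onto the eigenvalues of modulus at least $\frac12$, and let $M^{(n)}$ be its range. Since $\|A\|\leq1+o(1)$, comparing the eigenvalues one by one gives
$$
(1-o(1))\tr(2A^4-A^2)\leq\dim M^{(n)}\leq(1+o(1))\tr(5A^2-4A^4).
$$
By (S4), $\dim M^{(n)}=(\Theta+O(\delta)+o(1))n^{d-1}$. The spectral theorem also gives
\begin{equation}\label{Proj}
\|(1-\Pi)g\|_{(0)}\leq2\|(1-A)g\|_{(0)}.
\end{equation}

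(i) Take $\M_n=(M^{(n)})^I$. For a fixed smooth $g$ the right hand side of Eq.\eqref{Proj} is negligible, by (S2) with $\xi=0$. Every $\l\in M^{(n)}$ equals $A\l'$ with
$$
\|\l'\|_{(0)}\leq2\|\l\|_{(0)}\leq4\|A\l\|_{(0)}\leq Cn^{\sigma_j}\|\l\|_{(-\sigma_j)}.
$$
Let $A'$ be a self-adjoint cutoff supported in the interior of $B$ and equal to $1$ near $\supp A$. Then $(1-A')\l=(1-A')A\l'$ is negligible compared to $\|\l\|_{(-\sigma_j)}$. So Eq.\eqref{Crit} holds with $A'$.

(ii) Let $p\in\U_n$, $\|p\|_{H^m}=1$ and $g=\G_jp$. Choose $\vartheta>1$ with $A=1$ near $\vartheta^3B$. For each $x_0$ use Lemma \ref{Cont} to shrink the neighborhood $O$ of Lemma \ref{Outside} until $O\times\vartheta^2B_{x_0}\subset\vartheta^3B$. Let $b$ be smooth, equal to $1$ on $\vartheta B_{x_0}$ and supported in $\vartheta^2B_{x_0}$. Let $\chi,\chi'\in C_c^\infty(O)$ with $\chi'\chi=\chi$. By Lemma \ref{Outside}, $\chi g$ differs from $\chi'b(D_y/n)\chi g$ negligibly in every Sobolev norm. By (S2) and a partition of unity, $(1-A)g$ is then negligible in every Sobolev norm. By Eq.\eqref{Proj} and (S1), so is
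$$
g-A\Pi g=(1-A)g+A(1-\Pi)g.
$$
Note that $A\Pi g\in M^{(n)}$. For small $\delta$ and large $n$ we have $\dim\M_n>|I|\dim M^{(n)}$, so some unit $\l\in\M_n$ annihilates $(M^{(n)})^I$. For this $\l$ the pairing $\langle\l,\G p\rangle$ is negligible uniformly in $p$.
\end{proof}

\begin{proof}[Proof of {\bf Corollary \ref{Method}}]
For the coercive form $\mathfrak{a}+C(\cdot,\cdot)_{L^2}$ the systems are uniformly stable by Brezzi's theorem \cite{Bre}. Suppose that they are not for $\mathfrak{a}$. Then some unit pairs $(v_n,\l_n)$ have residuals tending to $0$ along a subsequence. The discrete spaces are asymptotically dense, so any weak limit solves the homogeneous problem and is $0$. By Rellich's theorem $v_n\to0$ in $L^2$. Hence the residuals for the coercive form also tend to $0$, a contradiction. Uniform stability and Galerkin orthogonality give the estimate.

For the last claim use Eq.\eqref{Bad} with some $j\in I$. The functionals $h\mapsto\e_n^{-2}\langle\l_n,h\rangle$ take the values $\e_n^{-1}$ at the functions $\e_n\l_n$, which tend to $0$ in $C^\infty(\Sigma)$. By the Banach-Steinhaus theorem they are unbounded at some smooth $h$, which we take as the $j$-th component of $g$. For infinitely many $n$ the boundary equations then imply $\e_n^2\leq|\langle\l_n,\G_ju_n\rangle|\leq\e_n^3\|u_n\|_{L^2}$.
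\end{proof}

The last proof uses a consequence of the implicit function theorem. Suppose that $f$ vanishes with non-zero gradient on a compact hypersurface $W$, and that $f'\to f$ in $C^\infty$ near $W$. Then there are diffeomorphisms $\Psi$ of $\R^d$, tending to the identity in $C^\infty$, with $f'\circ\Psi=0$ on $W$.

\begin{proof}[Proof of {\bf Theorem \ref{Double}}]
Part (i) follows from Corollary \ref{Method}, since $u$ and $\mu$ are smooth.

\medskip
(ii) For a rational $\kappa>0$ and positive integers $L,j$ let $\mathcal{G}_{\kappa,L,j}$ consist of the $\gamma$ with the following property. There are $n\geq j$, $\l\in M_{\kappa n}$ and a function $0\leq w\leq L$ with $\langle w,1\rangle=1$, such that
\begin{equation}\label{Lock}
|\langle w,(\d_\nu p)\circ\gamma\rangle-\langle\l,p\circ\gamma\rangle|<n^{-1}\|p\|_{L^2(\O_\gamma)}\quad\text{for all }0\neq p\in\U_n.
\end{equation}
These sets are open because $\U_n$ is finite dimensional.

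Let $\kappa_*(\gamma)<\kappa$. Take $\l_n,\e_n$ from Eq.\eqref{Bad} for $\G_0$, and put $\gamma_n=\gamma+\e_n\l_n\nu$. Then $\gamma_n\to\gamma$ in $C^\infty$, and the two normals differ negligibly. Normalize $p\in\U_n$ in $L^2(\O_\gamma)$. By (U3) and Taylor's series, $p$ and its first two derivatives are bounded by a power of $n$ within the distance $n^{-2}$ of $K$. Hence $\|p\|_{L^2(\O_{\gamma_n})}\to1$ uniformly in $p$. Up to negligible terms,
$$
\e_n^{-1}\langle\l_n,p\circ\gamma_n\rangle=\e_n^{-1}\langle\l_n,p\circ\gamma\rangle+\langle\l_n^2,(\d_\nu p)\circ\gamma\rangle=\langle\l_n^2,(\d_\nu p)\circ\gamma_n\rangle.
$$
So for large $n$ the embedding $\gamma_n$ satisfies Eq.\eqref{Lock} with $w=\l_n^2$ and $\l=\l_n/\e_n$. Thus, for some $L$, $\gamma$ lies in the closure of $\mathcal{G}_{\kappa,L,j}$ for every $j$.

The boundaries of these countably many open sets are nowhere dense, so a generic $\gamma$ avoids them all. Take such a $\gamma$ and a rational $\kappa$ with $\kappa_*(\gamma)<\kappa<\liminf k_n/n$. Then Eq.\eqref{Lock} holds for infinitely many $n$ with a fixed $L$. For these $n$ the constraints give $\langle w,\d_\nu u_n\rangle\to0$. On the other hand, $\d_\nu u\geq c>0$ by Hopf's lemma. Let $q_n\in\U_n$ approximate $u$ negligibly in $C^1$. A polynomial of degree $r$ in one variable satisfies $|q(0)|^2\leq(r+1)^2b^{-1}\int_0^b|q|^2dt$, as its Legendre expansion shows. Applying this to $\d_\nu(q_n-u_n)$ along the normals we get
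$$
c/2\leq\langle w,\d_\nu(q_n-u_n)\rangle\leq CL^{1/2}n\,\|q_n-u_n\|_{H^1}.
$$
Hence $\limsup ne_n>0$.

\medskip
(iii) Let $\mathcal{H}_R$ consist of the $\gamma$ such that for every unit tangent vector $v$ of $\Sigma$ there are an integer $r\geq1$ and a real $p\in\U_r$ with
\begin{equation}\label{Fast}
\|p\circ\gamma\|_\Sigma<1,\qquad\|p\|_K<e^r,\qquad|d(p\circ\gamma)v|>Rr.
\end{equation}
By compactness finitely many $p$ serve all $v$, so $\mathcal{H}_R$ is open.

To prove density we may assume that a polynomial $f$ vanishes on $\gamma(\Sigma)$ with non-zero gradient. Choose $b$ with $K\subset(-b/2,b/2)^d$, and write $x_a=b\cos\varphi_a$, $0<\varphi_a<\pi$, on this cube. For a large integer $\omega$ put $N_0=\omega$, $N_{2a-1}=\omega^2N_{2a-2}$, $N_{2a}=\omega N_{2a-1}$, and
$$
q_{2a-1}=\cos N_{2a-1}\varphi_a,\qquad q_{2a}=\frac{\sin N_{2a}\varphi_a}{\sin\varphi_a},\qquad a=1,\dots,d.
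$$
Each $q_j$ is a polynomial in one coordinate, of degree at most $N_j$ and bounded by $3/2$ on the cube. For each $a$, at each point of the cube,
\begin{equation}\label{Either}
|\d_{x_a}q_j|\geq c\,\omega N_{j-1}\quad\text{for }j=2a-1\text{ or for }j=2a.
\end{equation}
Indeed, let $t=N_{2a-1}\varphi_a$. If $|\sin t|\geq1/(2\omega)$ the first alternative holds. Otherwise $|\sin\omega t|\leq\omega|\sin t|<1/2$, so $|\cos\omega t|>1/2$ and the second one holds.

Put $\delta=e^{-\omega}$. The $N_j$ are powers of $\omega$, so $f_\omega=f-\sum_{j=1}^{2d}\delta^jq_j$ tends to $f$ in $C^\infty$ on the cube. Hence there are $\gamma_\omega\to\gamma$ with $f_\omega\circ\gamma_\omega=0$. For large $\omega$ the polynomial
$$
p_j=\delta^{-j}\Big(f-\sum_{l<j}\delta^lq_l\Big)
$$
has degree at most $N_{j-1}$ and is bounded by $Ce^{2d\omega}$ on the cube. On $\gamma_\omega(\Sigma)$ it equals $q_j+\delta q_{j+1}+\cdots$, which is $q_j+o(1)$ in $C^1$. Given $v$, choose $a$ with $|(d\gamma_\omega v)_a|\geq c$, and then choose $j$ by Eq.\eqref{Either}. For large $\omega$, Eq.\eqref{Fast} holds with $p=p_j/2$ and $r=(2d+1)N_{j-1}$. So $\mathcal{H}_R$ is dense, and a generic $\gamma$ belongs to all $\mathcal{H}_R$.

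Fix such a $\gamma$ and any $R$. By Eqs.\eqref{Dx} and \eqref{Fast}, the sets $D_x$ for phases on $\Sigma$ contain the open ball of radius $R$. Apply Eq.\eqref{Rep} to $A=\phi(\Lambda/n)$, with $\phi$ supported in $(-R,R)$ and equal to $1$ on $[0,R/2]$. Replace $\chi$ and the factors $e^{i\eta_ay_a}$ in it by their approximants. For $k\leq Rn/2$ and each unit $g\in M_k$ this gives $p\in\U_n$ with $\|p-g\|_\Sigma$ negligible and $\|p\|_K\leq Cn^de^{2n}$. Let $\Pi_k$ be the orthogonal projection onto $M_k$. For large $n$ we have $\|g-\Pi_k\G_0p\|_{(0)}\leq\frac12$, so we can correct the remainder repeatedly and sum the corrections. The result is $p\in\U_n$ with $\Pi_k\G_0p=g$ and $\|p\|_{H^1}\leq e^{3n}$. Now use this with $\lfloor\e n\rfloor$ in place of $n$ and with $R$ large. Since $k_n=O(n)$, for each $0<\e<1$ and all large $n$
\begin{equation}\label{Right}
\text{every }g\in M_{k_n}\text{ equals }\Pi_{k_n}\G_0p\text{ for some }p\in\U_n\text{ with }\|p\|_{H^1}\leq e^{3\e n}\|g\|_{(0)}.
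\end{equation}

Let $0\neq v\in C_c^\infty(\O_\gamma)$. Choose a polynomial $z$ with $0\leq z\leq1$ on $K$, $z\leq\frac13$ on the boundary and $z\geq\frac23$ on $\supp v$. With $l=\lfloor n/(2\deg z)\rfloor$ put
$$
w_n=\sum_{j>l/2}\binom lj z^j(1-z)^{l-j}\in\U_{n/2}.
$$
Then $0\leq w_n\leq1$ on $K$. By the binomial tail bound, $w_n\leq Ce^{-cn}$ on the boundary and $1-w_n\leq Ce^{-cn}$ on $\supp v$. Let $v_n\in\U_{n/2}$ approximate $v$ negligibly. Then $w_nv_n\to v$ in $C^1(K)$ by (U5), and $w_nv_n=O(e^{-cn})$ on the boundary. By Eq.\eqref{Right} with $3\e<c$, a correction tending to $0$ in $H^1$ moves $w_nv_n$ into $Z_n$. Such $v$ are dense in $H_0^1$, so $\dist_{H^1}(u,Z_n)\to0$.

Finally, $\int\nabla(u_n-u)\cdot\nabla p\,dx=\langle\mu-\l,\G_0p\rangle$ for all $p\in Z_n$ and $\l\in M_{k_n}$. The Poincar\'e inequality for functions with zero boundary mean gives
$$
e_n\leq C\big(\dist_{H^1}(u,Z_n)+\dist_{H^{-1/2}}(\mu,M_{k_n})\big)\to0.
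$$

\medskip
(iv) Let $\mathcal{K}_j$ consist of the $\gamma$ such that, for some $n\geq j$,
\begin{equation}\label{Net}
\|p\|_{L^2(\O_\gamma)}<j^{-1}\|p\|_{H^1(\O_\gamma)}\quad\text{for all }0\neq p\in Z_n(\gamma).
\end{equation}
For a fixed $n$ the failure of Eq.\eqref{Net} is a closed condition, by compactness of the unit sphere of $\U_n$. So $\mathcal{K}_j$ is open.

To prove density take any $\gamma$, and a cubic grid of mesh $h$. In each grid cube contained in $\O_\gamma$ place the concentric sphere of radius $h/4$, and let $W$ be the union of the spheres. Let $v\in H^1(\O_\gamma)$ vanish on $W$. The scaled Poincar\'e inequality gives $\|v\|_{L^2}\leq Ch\|\nabla v\|_{L^2}$ on each of these cubes. The rest of the domain lies in a boundary layer of width $Ch$, where the $L^2$ norm is at most $Ch^{1/2}\|v\|_{H^1(\O_\gamma)}$. So for small $h$ all such $v$ satisfy $\|v\|_{L^2}\leq(2j)^{-1}\|v\|_{H^1}$.

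Approximate a defining function of $\gamma(\Sigma)\cup W$, near this set, by a real polynomial $f$. We can take $f$ irreducible over $\mathbb{C}$, because for $d\geq2$ the reducible polynomials of a given degree lie in a proper algebraic subset. We obtain $\Psi$, arbitrarily close to the identity, such that $f$ vanishes on $\gamma'(\Sigma)\cup\Psi(W)$, where $\gamma'=\Psi\circ\gamma$.

By \cite{BLMT}, a smooth compact submanifold without boundary that lies in an algebraic variety of the same dimension satisfies the tangential Markov inequality with exponent one. That is, $g=p\circ\gamma'$ satisfies $\|dg\|_\Sigma\leq Cn\|g\|_\Sigma$ for $p\in\U_n$. Let $\phi\in C_c^\infty(-1,1)$ be even and equal to $1$ near $0$. The operator $\phi(\Lambda/k_n)$ preserves constants, and it annihilates $g$ if $p\in Z_n(\gamma')$. For such $p$ the kernel bound in (S1), with $k_n$ in place of $n$, gives
$$
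\|g\|_\Sigma=\|g-\phi(\Lambda/k_n)g\|_\Sigma\leq Ck_n^{-1}\|dg\|_\Sigma\leq C\,\frac n{k_n}\,\|g\|_\Sigma.
$$
Choose $n\geq j$ with $k_n/n$ so large that this forces $g=0$. Then every $p\in Z_n(\gamma')$ vanishes on a real hypersurface of regular points of $\{f=0\}$. By irreducibility it vanishes on all of $\{f=0\}$, and in particular on $\Psi(W)$. Applying the previous estimate to $p\circ\Psi$ gives Eq.\eqref{Net} for $\gamma'$, provided that $\Psi$ is close enough to the identity. So $\mathcal{K}_j$ is dense.

If $\gamma$ belongs to all $\mathcal{K}_j$, then for each $j$ and the corresponding $n\geq j$
$$
\|u_n\|_{H^1}^2\leq C\int|\nabla u_n|^2dx=C\int u_n\,dx\leq Cj^{-1}\|u_n\|_{H^1},
$$
with $C$ depending only on $\gamma$. Hence $\liminf\|u_n\|_{H^1}=0$.
\end{proof}

\end{document}
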